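# A Short Proof of the Unified Risk Formula for Shrinkage Estimators of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Tsukuma–Kubokawa formula for the risk of shrinkage estimators of a normal mean matrix with an unknown covariance matrix. The proof covers all dimensions and sample sizes at once. It applies to all differentiable shrinkage functions that satisfy the original moment condition and a regularity condition for integration by parts. For the latter it suffices that each term of the formula has a finite expectation, and an example shows that some such condition is necessary. The two divergences in the risk are reduced to the same trace, which is evaluated from a commutation relation. No formula for the derivative of a Moore-Penrose inverse or of an eigenvector is needed.

*AMS 2010 subject classifications:* Primary 62H12; secondary 62C20.

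*Key words and phrases:* Divergence, Efron-Morris estimator, high dimension, Moore-Penrose inverse, Stein identity, unbiased risk estimate.

## 1 Introduction

Dominance results for shrinkage estimators usually rest on an unbiased estimator of the risk. For a mean matrix with an unknown covariance matrix, deriving this unbiased estimator is the laborious step, especially when the sample covariance matrix is singular. This paper shows that most of the labor can be avoided.

Let $X$ and $Y$ be independent random matrices with

$$X\sim\mathcal N_{m\times p}(\Theta, I_m\otimes\Sigma),\qquad Y\sim\mathcal N_{n\times p}(0, I_n\otimes\Sigma),$$

where $\Theta$ and the positive definite matrix $\Sigma$ are unknown, and put $S=Y^tY$. An estimator $\delta$ of $\Theta$ is evaluated by its risk $R(\delta,\Theta|\Sigma)$ under the loss

$$L(\delta,\Theta|\Sigma)=\operatorname{tr}(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t .$$

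For known $\Sigma$, Efron and Morris (1972) improved on $\delta^{ML}=X$ by matrix shrinkage, and Stein (1973) obtained an unbiased risk estimator for orthogonally equivariant rules. Konno (1991, 1992) treated unknown $\Sigma$ with nonsingular $S$. Chételat and Wells (2012) treated $m=1$ and $p>n$ by means of the Moore-Penrose inverse $S^+$, and Foroushani and Nkurunziza (2023) corrected and extended their result for estimators of James-Stein type.

Tsukuma and Kubokawa (2014, Theorem 4.1) found one formula for a general class of estimators and every ordering of $m$, $n$ and $p$. They apply the Stein identity in $X$ and, following Konno (2009), in $Y$. They then compute the two resulting divergences element by element, through four lemmas on the derivatives of $S^+$, of the eigenvalues and eigenvectors of $XS^+X^t$, and of products of these matrices.

The proof given here starts from the matrix $Z=XY^+$. The first divergence involves a function of $ZZ^t$, and the second a function of $Z^tZ$. By the product rule, we only need to know how these functions respond to multiplying $X$ or $Y$ on the left. In the relevant directions, this merely multiplies $Z$ on the left or on the right. One short lemma therefore gives both divergences.

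Several ingredients are known. The divergence in $X$ is essentially that of Stein (1973). Computing a divergence in a basis built from singular vectors appears in Candès, Sing-Long and Trzasko (2013). The divided differences in Lemma 4.2 are those of the classical Daleckii–Krein formula, and their derivation from a commutation relation is standard. Hansen (2017) uses a cutoff argument to justify the Stein identity for spectral estimators with known covariance. The contribution here is the reduction of the divergence in $Y$ to the same trace as that in $X$, together with a cutoff adapted to the terms of the formula.

Section 2 expresses the estimators through $Z$. Section 3 states the theorem and compares its hypotheses with the original ones. In particular, it shows that the regularity left implicit in the original statement cannot be dropped. The proofs are in Section 4.

## 2 The Class of Shrinkage Estimators

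Put $k=n\wedge p$ and $\ell=m\wedge k$. Let $\mathcal X$ be the set of $(X,Y)$ such that $Y$ has rank $k$ and $XS^+X^t$ has $\ell$ distinct positive eigenvalues $f_1>\dots>f_\ell$. This set is open. Its complement is Lebesgue null, because for each $Y$ of rank $k$ the exceptional $X$ are zeros of a nonzero polynomial. We work on $\mathcal X$ and write $F=\operatorname{diag}(f_1,\dots,f_\ell)$.

Let $Z=XY^+$ and $P=SS^+=Y^+Y$, so that $P$ is a projection of rank $k$. Since $Y^+(Y^+)^t=S^+$, we have

$$ZZ^t=XS^+X^t,\qquad ZY=XP .$$

Take a singular value decomposition $Z=RF^{1/2}U^t$, where $R$ and $U$ each have $\ell$ orthonormal columns. The class of Tsukuma and Kubokawa (2014) consists of the estimators

$$\delta^{SH}=X-R\Phi R^tXSS^+,\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_\ell),$$

where the $\phi_i=\phi_i(F)$ are differentiable on $\{f_1>\dots>f_\ell>0\}$. Define $\psi_i=f_i\phi_i^2$ and

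$$A=R\Phi R^t,\qquad B=U\operatorname{diag}(\psi_1,\dots,\psi_\ell)U^t,\qquad G=AXP,\qquad H=BY .$$

These matrices are differentiable on $\mathcal X$. Indeed, $Y^+$ is a rational function on the matrices of full rank, and a simple eigenvalue of a symmetric matrix and its eigenprojection depend smoothly on the matrix.

We have $\delta^{SH}=X-G$. Also $G=AZY$ and $B=Z^tA^2Z$, so that $G^tG=Y^tBY=H^tY$. Hence the difference in loss is

$$D=L(\delta^{SH},\Theta|\Sigma)-L(\delta^{ML},\Theta|\Sigma)=\operatorname{tr}Y\Sigma^{-1}H^t-2\operatorname{tr}(X-\Theta)\Sigma^{-1}G^t. \tag{2.1}$$

## 3 An Unbiased Estimator of the Risk Difference

Define the constants

$$a=n+p-2k+2\ell-3=(|n-p|+2m)\wedge(n+p)-3,$$

$$b=m+k-2\ell+1=|m-n\wedge p|+1,$$

and the statistic

$$\widehat\Delta=\sum_{i=1}^{\ell}\Big\{af_i\phi_i^2-2b\phi_i-4f_i^2\phi_i\frac{\partial\phi_i}{\partial f_i}-4f_i\frac{\partial\phi_i}{\partial f_i}-2\sum_{j>i}\frac{f_i^2\phi_i^2-f_j^2\phi_j^2}{f_i-f_j}-4\sum_{j>i}\frac{f_i\phi_i-f_j\phi_j}{f_i-f_j}\Big\}. \tag{3.1}$$

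Write $\operatorname{div}_XG=\sum_{\alpha,\beta}\partial G_{\alpha\beta}/\partial X_{\alpha\beta}$, and similarly for $\operatorname{div}_YH$.

Either of the following conditions permits integration by parts. The first is the customary hypothesis of the Stein identity. The second says only that the expectation of (3.1) exists term by term.

**(A)** Each $G_{\alpha\beta}$ is locally absolutely continuous in $X_{\alpha\beta}\in\mathbb R$, and each $H_{\alpha\beta}$ in $Y_{\alpha\beta}\in\mathbb R$, for almost all values of the other variables. These functions and the corresponding derivatives are locally integrable on the whole sample space, and $E|\widehat\Delta|<\infty$.

**(B)** The quantities $f_i\phi_i^2$, $\phi_i$, $f_i^2\phi_i\,\partial\phi_i/\partial f_i$, $f_i\,\partial\phi_i/\partial f_i$ and the quotients in (3.1) all have finite expectations.

**Theorem 3.1** *Let $m$, $n$ and $p$ be any positive integers, and let the $\phi_i$ be differentiable. At every point of $\mathcal X$,*

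$$\operatorname{div}_YH-2\operatorname{div}_XG=\widehat\Delta. \tag{3.2}$$

*If in addition $E[(\operatorname{tr}S)\operatorname{tr}F\Phi^2]<\infty$ and either (A) or (B) holds, then*

$$R(\delta^{SH},\Theta|\Sigma)-R(\delta^{ML},\Theta|\Sigma)=E[\widehat\Delta]. \tag{3.3}$$

Formula (3.3) and the moment condition are those of Tsukuma and Kubokawa (2014, Theorem 4.1). They also assume that $G$ and $H$, multiplied by the normal densities, vanish at infinity along coordinate lines. We do not need this assumption. On the other hand, their statement lists no condition like (A) or (B), although absolute continuity is a hypothesis of the Stein identity that their proof invokes.

Conditions (A) and (B) serve only to justify

$$E[D]=E[\operatorname{div}_YH-2\operatorname{div}_XG], \tag{3.4}$$

which combines the two Stein identities used in the original proof. Since (3.2) holds without either condition, it yields (3.3) whenever those two identities are valid, however they are justified. Thus no case established by the original argument is lost.

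The first example below shows that (3.3) can fail if no regularity is imposed. The second shows that (B) covers both applications in Section 4 of the original paper. Neither is used in the proof.

**Example 3.1** Let $m=p=1$, $n=2$ and $\phi_1\equiv1$. Then $G=X$, $H=X^2Y/(Y^tY)$ and $(\operatorname{tr}S)\operatorname{tr}F\Phi^2=X^2$. The moment condition and the conditions at infinity therefore hold. Here $a=0$ and $b=1$, so $\widehat\Delta=-2$. But $\delta^{SH}=0$, and the risk difference is $\Theta^2/\Sigma-1\ge-1$. The Stein identity fails because of the singularity of $H$ at $Y=0$. □

**Example 3.2** Suppose that $b\ge3$ and that $f_i\phi_i$ and $f_i^2\,\partial\phi_i/\partial f_i$ are bounded. This includes the modified Stein and Efron-Morris type estimators, for which $\phi_i=c_i/f_i+c/\operatorname{tr}F$ with constants $c_i$ and $c$. Every quantity in (B) is bounded by a multiple of $1/f_\ell$ or of some $1/(f_i-f_j)$ with $i<j$. Since $\operatorname{tr}S$ has all moments, Hölder's inequality shows that the moment condition and (B) both hold if $f_\ell^{-5/4}$ and the $1/(f_i-f_j)$ are integrable.

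It suffices to check this for $\Theta=0$ and $\Sigma=\sigma^2I_p$, because for large $\sigma$ a multiple of that density dominates the given one. In this case the $f_i$ are distributed as the nonzero roots of $\det(W_1-fW_2)=0$, where $W_1$ and $W_2$ are independent standard Wishart matrices of order $k$ with $m$ and $n\vee p$ degrees of freedom. By Muirhead (1982, Section 10.4), their density is proportional to

$$\prod_{i=1}^{\ell} f_i^{(b-2)/2}(1+f_i)^{-(m+n\vee p)/2}\prod_{i<j}(f_i-f_j).$$

Multiply this by $f_\ell^{-5/4}$, or cancel one factor $f_i-f_j$, and bound each remaining difference $f_i-f_j$ by $1+f_i$. The result is a product of functions of one variable, each $O(f^{-3/4})$ at zero and $O(f^{-3/2})$ at infinity. It is integrable, so (3.3) applies. □

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Given an orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$, write $C_{ij}=e_ie_j^t$. A basis chosen at a point is held fixed when we differentiate at that point. The derivative of $M$ in the direction $\Xi$ is denoted by $\mathrm dM[\Xi]$. We first record the product rule in a convenient form.

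**Lemma 4.1** *Let $M$ be a differentiable $d\times d$ matrix function of a $d\times p$ matrix $T$, and let $K$ be a constant $p\times p$ matrix. For any orthonormal basis,*

$$\operatorname{div}_T(MTK)=\operatorname{tr}M\operatorname{tr}K+\sum_{i,j=1}^d e_i^t\,\mathrm dM[C_{ij}TK]\,e_j .$$

**Proof.** Differentiate $(MTK)_{i\beta}=\sum_jM_{ij}(TK)_{j\beta}$ with respect to $T_{i\beta}$, and sum over $i$ and $\beta$. This gives the formula for the standard basis. The double sum is the trace of the linear map $C\mapsto \mathrm dM[CTK]$, so it does not depend on the basis. □

For differentiable functions $\gamma_1(F),\dots,\gamma_\ell(F)$, put

$$\Lambda(\gamma)=2\sum_{i=1}^\ell f_i\frac{\partial\gamma_i}{\partial f_i}+2\sum_{i<j\le\ell}\frac{f_i\gamma_i-f_j\gamma_j}{f_i-f_j}.$$

For a matrix $W=\sum_{i\le\ell}f_ie_ie_i^t$ with orthonormal $e_i$ and $f_1>\dots>f_\ell>0$, put $N_\gamma(W)=\sum_{i\le\ell}\gamma_i(F)e_ie_i^t$. In this notation,

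$$A=N_\phi(ZZ^t),\qquad B=N_\psi(Z^tZ).$$

**Lemma 4.2** *Fix such a matrix $W$ of order $d$, and extend $e_1,\dots,e_\ell$ to an orthonormal basis. Let*

$$\nu_{ij}=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}e_i^t\,N_\gamma\big(\exp(sC_{ij})\,W\exp(sC_{ji})\big)\,e_j .$$

*Then, for $\ell\le r\le d$,*

$$\sum_{i,j=1}^r\nu_{ij}=(r-2\ell+1)\sum_{i=1}^\ell\gamma_i+\Lambda(\gamma).$$

**Proof.** Set $f_i=\gamma_i=0$ for $i>\ell$. Write $W(s)$ for the argument of $N_\gamma$, and $N(s)$ for its value.

If $j>\ell$, then $C_{ij}W=0$, so $W(s)$ is constant and $\nu_{ij}=0$. If $i=j\le\ell$, the curve only multiplies $f_i$ by $\exp(2s)$, so $\nu_{ii}=2f_i\,\partial\gamma_i/\partial f_i$.

Now let $j\le\ell$ and $i\ne j$. Then $W'(0)=f_j(C_{ij}+C_{ji})$. Differentiating $N(s)W(s)=W(s)N(s)$ at $s=0$ and taking the $(i,j)$ element in the chosen basis gives $(f_j-f_i)\nu_{ij}=f_j(\gamma_j-\gamma_i)$, that is,

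$$\nu_{ij}=\frac{f_i\gamma_i-f_j\gamma_j}{f_i-f_j}-\gamma_i .$$

Hence the pairs with $i,j\le\ell$ contribute $\Lambda(\gamma)-(\ell-1)\sum_i\gamma_i$, and those with $j\le\ell<i\le r$ contribute $(r-\ell)\sum_j\gamma_j$. □

**Proof of Theorem 3.1.** We first treat $G=AXP$. Extend the columns of $R$ to an orthonormal basis of $\mathbb R^m$. The curve $X+\{\exp(sC_{ij})-I_m\}XP$ has velocity $C_{ij}XP$ at $s=0$. Since $PY^+=Y^+$, it carries $Z$ to $\exp(sC_{ij})Z$, and so carries $ZZ^t$ along the curve of Lemma 4.2. Lemma 4.1 with $K=P$ and Lemma 4.2 with $r=m$ give

$$\operatorname{div}_XG=(k+m-2\ell+1)\sum_i\phi_i+\Lambda(\phi)=b\sum_i\phi_i+\Lambda(\phi). \tag{4.1}$$

We next treat $H=BY$. The columns of $U$ lie in the column space of $(Y^+)^t$, which is that of $Y$. Extend them to an orthonormal basis $e_1,\dots,e_n$ whose first $k$ vectors span this space, so that $YY^+=\sum_{i\le k}C_{ii}$.

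If $Q$ is nonsingular and $QYY^+Q^{-1}$ is symmetric, then $Y^+Q^{-1}$ satisfies the four conditions defining $(QY)^+$. Therefore

$$Y\mapsto QY\ \text{ carries }Z\text{ to }ZQ^{-1}\quad\text{if $Q$ is orthogonal or commutes with }YY^+. \tag{4.2}$$

By Lemma 4.1,

$$\operatorname{div}_YH=p\operatorname{tr}B+\sum_{i,j=1}^ne_i^t\,\mathrm dB[C_{ij}Y]\,e_j .$$

The terms with $j>k$ vanish, since then $C_{ij}Y=0$. The others are of two kinds.

* Let $i,j\le k$. Then $Q=\exp(sC_{ij})$ commutes with $YY^+$, and by (4.2) it carries $Z^tZ$ to $\exp(-sC_{ji})Z^tZ\exp(-sC_{ij})$. As $B$ is symmetric, the $(i,j)$ term is $-\nu_{ji}$ in the notation of Lemma 4.2 with $W=Z^tZ$ and $\gamma=\psi$. These terms add up to $-(k-2\ell+1)\operatorname{tr}B-\Lambda(\psi)$.

* Let $j\le k<i$. Then $C_{ij}Y=JY$ with $J=C_{ij}-C_{ji}$. The matrix $Q=\exp(sJ)$ is orthogonal, and by (4.2) it carries $B$ to $QBQ^t$. Since $Be_i=0$, the $(i,j)$ term is $e_i^t(JB-BJ)e_j=e_j^tBe_j$. These terms add up to $(n-k)\operatorname{tr}B$.

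Thus

$$\operatorname{div}_YH=(n+p-2k+2\ell-1)\operatorname{tr}B-\Lambda(\psi)=(a+2)\sum_i\psi_i-\Lambda(\psi). \tag{4.3}$$

Since $\psi_i=f_i\phi_i^2$ and $2f_i\,\partial\psi_i/\partial f_i=2\psi_i+4f_i^2\phi_i\,\partial\phi_i/\partial f_i$, subtracting twice (4.1) from (4.3) gives (3.2). Formula (3.3) now follows from the Stein identity (3.4), which is verified under the stated conditions in Lemma 4.3. □

### 4.2 Validity of the Stein identity

We use the following form of the divergence theorem. If a compactly supported vector field on a Euclidean space is everywhere differentiable and its divergence is Lebesgue integrable, then the divergence has integral zero (Mawhin (1981); see also Pfeffer (1986)). When the $\phi_i$ are continuously differentiable, the elementary version for $C^1$ fields suffices.

**Lemma 4.3** *If $E[(\operatorname{tr}S)\operatorname{tr}F\Phi^2]<\infty$ and either (A) or (B) holds, then (3.4) holds.*

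**Proof.** Let $\|\cdot\|$ be the Frobenius norm. Since $\|G\|^2=\operatorname{tr}Y^tBY\le(\operatorname{tr}S)\operatorname{tr}F\Phi^2$, we have $E\|G\|^2<\infty$, and hence $E|D|<\infty$. Either condition gives $E|\widehat\Delta|<\infty$.

Let $h$ be the density of $(X,Y)$, and let $\partial_V$ denote differentiation along the vector field $V=(-2G,H)$. Equations (2.1) and (3.2) say that $\partial_V\log h=-D$ and $\operatorname{div}V=\widehat\Delta$. Thus, for smooth $\chi$, we have on $\mathcal X$

$$\operatorname{div}(\chi hV)=\{\chi(\widehat\Delta-D)+\partial_V\chi\}h. \tag{4.4}$$

Fix a smooth, compactly supported $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$. For $\varepsilon>0$ we take

$$\chi_\varepsilon=\prod_{q\in\mathcal Q}\eta(\varepsilon\log q),$$

where $\mathcal Q$ is a finite set of positive smooth functions, chosen below so that $E|\partial_V\log q|<\infty$. As $\varepsilon\to0$, we then have $\chi_\varepsilon\to1$ boundedly on $\mathcal X$ and $E|\partial_V\chi_\varepsilon|=O(\varepsilon)$. By (4.4) and dominated convergence, it remains to choose $\mathcal Q$ so that also $\int\operatorname{div}(\chi_\varepsilon hV)=0$.

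Under (A), let $\mathcal Q$ consist of $q_0=1+\|X\|^2+\|Y\|^2$ alone. We have

$$|\partial_V\log q_0|=\big|2\|G\|^2-4\operatorname{tr}X^tG\big|/q_0\le2\|G\|^2+2\|G\|,$$

which is integrable. As $\chi_\varepsilon$ has compact support, the integral of the divergence vanishes by absolute continuity and Fubini's theorem.

Under (B), let $\mathcal Q$ consist of $q_0$, the $f_i$, the $f_i-f_j$ with $i<j$, and the determinant $q_1$ of whichever of $Y^tY$ and $YY^t$ has order $k$. Hold $A$ and $B$ fixed at a point. The curve $X+\{\exp(sA)-I_m\}XP$ has velocity $G$ and multiplies $f_i$ by $\exp(2s\phi_i)$. The curve $\exp(sB)Y$ has velocity $H$. It multiplies $q_1$ by $\exp(2s\operatorname{tr}B)$ and, by (4.2), multiplies $f_i$ by $\exp(-2s\psi_i)$. Hence

$$\partial_V\log q_1=2\sum_if_i\phi_i^2,\qquad \partial_V\log f_i=-2f_i\phi_i^2-4\phi_i,$$

$$\partial_V\log(f_i-f_j)=-2\,\frac{f_i^2\phi_i^2-f_j^2\phi_j^2}{f_i-f_j}-4\,\frac{f_i\phi_i-f_j\phi_j}{f_i-f_j},$$

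all of which are integrable by (B).

Where $\chi_\varepsilon\neq0$, every $q\in\mathcal Q$ lies in a fixed compact subinterval of $(0,\infty)$. The bound on $q_0$ keeps $(X,Y)$ bounded, the bound on $q_1$ preserves the rank of $Y$ under limits, and the other bounds keep the $f_i$ positive and distinct under limits. So the support of $\chi_\varepsilon$ is a compact subset of $\mathcal X$. The field $\chi_\varepsilon hV$, extended by zero, is therefore everywhere differentiable, and its divergence (4.4) is integrable. The divergence theorem completes the proof. □
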